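# NO FIXED NONMONOTONE WINDOW GIVES NESTEROV'S RATE TO MEMORY GRADIENT METHODS UNDER THE ANGLE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract** Memory gradient methods are commonly safeguarded by an angle condition and by an Armijo test against the largest of the last $\bar M+1$ function values. We prove that, for every fixed window $\bar M$, these safeguards exclude the optimal rate on smooth convex functions. We assume that the angle and Armijo constants are fixed and that the directions lie in the span of the gradients at the iterates. All coefficients and step sizes may be chosen with full knowledge of the objective. Let $\kappa=LD^2/\varepsilon$, where $L$ is the Lipschitz constant of the gradient, $D$ bounds the initial distance to a solution and $\varepsilon$ is the required accuracy. Then $\Omega(\kappa^{6/11})$ iterations are needed in the worst case, whereas Nesterov's method needs $O(\sqrt\kappa)$. To reach $\kappa^{1/2+o(1)}$ iterations, the window must grow at least logarithmically in $\kappa$, and polynomially if the memory coefficients are nonnegative. Conversely, we give a method which satisfies both safeguards with a window of order $\sqrt\kappa\log\kappa$ and needs $O(\sqrt\kappa\log\kappa)$ iterations.

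**Keywords:** Nonlinear programming, memory gradient method, nonmonotone line search, angle condition, worst-case complexity, acceleration.

## 1. Introduction

This paper is concerned with the problem

$$\text{minimize } f(x),\qquad x\in\mathbf R^n, \tag{1.1}$$

and with iterations $x_{k+1}=x_k+\alpha_kd_k$ for its solution. We write $g=\nabla f$, $g_k=g(x_k)$, $f_k=f(x_k)$ and $s_k=x_{k+1}-x_k$.

The memory gradient methods of Miele and Cantrell [13] and Cragg and Levy [4] were designed to be faster than steepest descent without using matrices. Their directions have the form

$$d_k=-\gamma_kg_k+\frac1m\sum_{i=1}^m\beta_{ki}d_{k-i}. \tag{1.2}$$

Narushima and Yabe [15] gave a family of parameters $\gamma_k>0$, $\beta_{ki}\ge0$ which ensures descent. Narushima [14] showed that these directions stay within $45^\circ$ of $-g_k$, and combined them with the nonmonotone line search of Grippo, Lampariello and Lucidi [8]. He left open how the coefficients, the memory $m$ and the window $\bar M$ should be chosen.

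We ask whether any choice achieves the optimal rate $O(1/k^2)$ of Nesterov [17] under the following assumption.

**Assumption 1.1** *The function $f$ is convex, $g$ is Lipschitz continuous with constant $L$, and $f$ has a minimizer $x^*$ with $\|x_0-x^*\|\le D$.*

Put $f^*=f(x^*)$ and, for an accuracy $\varepsilon>0$, put $\kappa=LD^2/\varepsilon$. We fix $c,\delta\in(0,1)$, write $\sigma=c\delta$, and study the following scheme.

**Algorithm 1.1 (Gradient-Related Nonmonotone Method)**

*Step 0. Given $x_0$. Set $k=0$.*

*Step 1. Given a reference value $r_k\ge f_k$, choose any $s_k$ such that*

$$s_k\in\operatorname{span}\{g_0,\dots,g_k\}, \tag{1.3}$$

$$-g_k^Ts_k\ge c\|g_k\|\|s_k\|, \tag{1.4}$$

$$f(x_k+s_k)\le r_k+\delta g_k^Ts_k. \tag{1.5}$$

*Step 2. Set $x_{k+1}=x_k+s_k$, increase $k$ by one and return to Step 1.*

We place no restriction on how $s_k$ is found. The *maximum rule* of [8] with window $\bar M$ is

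$$r_k=F_k\equiv\max_{0\le j\le\min\{k,\bar M\}}f_{k-j}. \tag{1.6}$$

It covers all variable windows $M(k)\le\bar M$. We also consider *summable rules*, by which we mean all choices with

$$\sum_k(r_k-f_k)\le\bar M(f_0-f^*). \tag{1.7}$$

The averaging rule of Zhang and Hager [22] with parameters $\eta_k\le\eta<1$ is of this type, with $\bar M=\eta/(1-\eta)$. Indeed, it has $r_0=f_0$ and $0\le r_{k+1}-f_{k+1}\le\bar M(r_k-r_{k+1})$.

We say that a sequence has *nonnegative memory* if each $-s_k$ is a nonnegative combination of $g_0,\dots,g_k$. The method of [14], for every $m$ and all admissible parameters, is an instance of Algorithm 1.1 with (1.6), $c=1/\sqrt2$ and nonnegative memory. So is the global Barzilai–Borwein method of Raydan [20].

We prove the following worst-case lower bounds on the number of iterations needed for $f_k-f^*\le\varepsilon$. The omitted constants depend only on $c$ and $\delta$.

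Table 1: Lower bounds for Algorithm 1.1

| Rule | Directions | Iterations |
|---|---|---|
| Maximum | all | $\kappa^{6/11}(\sigma/3)^{3\bar M}/(\bar M+1)^2$ |
| Maximum | nonnegative memory | $\kappa^{6/11}/(\bar M+1)^2$ |
| Summable | all | $(\kappa/(\bar M+1))^{5/8}$ |

We also show that $O(\sqrt\kappa\log\kappa)$ iterations suffice under (1.6), for every $c<1$, if the window is long enough. Thus the angle condition alone costs at most a logarithm.

Earlier analyses of nonmonotone line searches give upper bounds. Dai [5] proved R-linear convergence, and Cartis, Sampaio and Toint [2] and Grapiglia and Sachs [7] obtained complexity bounds of the same order as for steepest descent. Lower bounds beyond the classical $\Omega(\sqrt\kappa)$ [16, 18] are known for gradient descent with predetermined step sizes [10, 12, 21], where the silver schedule [1] is optimal. They do not cover adaptive steps, which can be faster [23]. Failure of acceleration is also known for particular momentum and subspace rules [6, 11]. To our knowledge, no previous lower bound beyond the classical one covers Algorithm 1.1 with a nonmonotone rule.

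The difficulty with (1.6) is that the decreases required by (1.5) do not add up. A method can keep $F_k$ high by climbing back once per window, and can then take long steps almost freely. The main part of our proof bounds the cost of such climbing from below.

Sections 2 and 3 present and analyze the method with a long window. Section 4 constructs a test problem, from which Section 5 derives the lower bounds. The norm is Euclidean, and $a_+=\max\{a,0\}$ componentwise.

## 2. A Nonmonotone Method with a Long Window

Nesterov's method evaluates the gradient at an extrapolated point $w$, and a direct step to $w$ may violate (1.4). As in accelerated methods with line searches [19], however, an inequality for the gradient can replace the exact position of the point. We approach $w$ by admissible steps until such an inequality holds. Put

$$\hat L=\frac{L}{1-\delta},\qquad \beta=\sqrt{1-c^2},\qquad \theta=\frac1{200},\qquad \tau_j=\frac2{j+1600}.$$

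**Algorithm 2.1 (Long-Window Method)**

*Step 0. Set $y_0=z_0=w_0=x_0$ and $k=j=0$.*

*Step 1. Stop if $g_k=0$. Put $e_k=x_k-w_j$. Go to Step 3 if*

$$g_k^Te_k\le\tau_j^2\|g_k\|\|w_j-y_j\|. \tag{2.1}$$

*Step 2. Set $x_{k+1}=x_k+\alpha_kd_k$ with*

$$d_k=-g_k-\beta\frac{\|g_k\|}{\|e_k\|}e_k,\qquad \alpha_k=\frac{\beta\|e_k\|}{2\|g_k\|}.$$

*Increase $k$ by one and return to Step 1.*

*Step 3. Set*

$$x_{k+1}=y_{j+1}=x_k-\frac{g_k}{\hat L},\quad z_{j+1}=z_j-\frac{\theta g_k}{\tau_j\hat L},\quad w_{j+1}=y_{j+1}+\tau_{j+1}(z_{j+1}-y_{j+1}).$$

*Increase $k$ and $j$ by one and return to Step 1.*

The method stores a fixed number of vectors and uses one gradient per iteration. Its memory need not be nonnegative.

**Lemma 2.1** *Algorithm 2.1 satisfies (1.3) and (1.4). In Step 2,*

$$\|s_k\|\le\|e_k\|,\qquad \|x_{k+1}-w_j\|^2\le(1-\beta^2/2)\|e_k\|^2.$$

*For each $j$, Step 2 is performed at most $\lceil8\beta^{-2}\ln(1/\tau_j)\rceil$ times.*

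*Proof.* Condition (1.3) follows by induction, and (1.4) is trivial in Step 3. In Step 2 we have $\|d_k+g_k\|=\beta\|g_k\|$. Hence $\|s_k\|\le\|e_k\|$ and

$$-2g_k^Td_k=\|d_k\|^2+c^2\|g_k\|^2\ge2c\|g_k\|\|d_k\|.$$

Since (2.1) fails, the cosine $\rho$ between $g_k$ and $e_k$ is positive. Therefore

$$\frac{\|e_k+s_k\|^2}{\|e_k\|^2}=1-\beta(\rho+\beta)+\frac{\beta^2}4(1+2\beta\rho+\beta^2)\le1-\frac{\beta^2}2.$$

Stage $j$ starts at $y_j$, and (2.1) holds once $\|e_k\|\le\tau_j^2\|w_j-y_j\|$. This gives the last assertion. □

## 3. Convergence Analysis

Dividing $f$ by $\hat L$ does not change the iterates, so we take $\hat L=1$ in the proofs of this section. Then

$$f(x-g(x))\le f(x)-\frac{1+\delta}2\|g(x)\|^2,\qquad \|g(x-g(x))\|\le\|g(x)\|. \tag{3.1}$$

The second inequality follows from $\|g(x')-g(x)\|^2\le(g(x')-g(x))^T(x'-x)$.

Put $p_j=w_j-y_j$, and let $\hat g_j$ be the gradient used in Step 3 of stage $j$. We first show that a standard energy for accelerated methods (see [3]) still decreases, although $w_j$ need not be reached.

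**Lemma 3.1** *Under Assumption 1.1, $\mathcal E_j=f(y_j)+\|p_j\|^2/(2\theta)$ satisfies $\mathcal E_{j+1}\le\mathcal E_j-\|\hat g_j\|^2/8$.*

*Proof.* Let $x=w_j+e$ be the point at which Step 3 is performed. Write $g=\hat g_j$, $\tau=\tau_j$, $\tau'=\tau_{j+1}$ and $\bar p=p_j-\theta g$. Lemma 2.1 gives $\|e\|\le\|p_j\|\le\|\bar p\|+\theta\|g\|$. From $z_j-y_j=p_j/\tau$ we obtain

$$z_{j+1}-y_{j+1}=\frac{1-\tau}\tau\bar p-e+(1-\theta)g,$$

whose norm is at most $\|\bar p\|/\tau+\|g\|$. Since $\tau'/\tau=1-\tau'/2$, convexity of the square yields

$$\|p_{j+1}\|^2\le(1-\tau'/2)\|\bar p\|^2+2\tau'\|g\|^2.$$

By (3.1) and convexity of $f$,

$$f(y_{j+1})\le f(y_j)+g^Tp_j+g^Te-\tfrac12\|g\|^2,$$

and (2.1) gives $g^Te\le\tau^2(\|g\|^2+\|\bar p\|^2)$. Using $\|\bar p\|^2=\|p_j\|^2-2\theta g^Tp_j+\theta^2\|g\|^2$, we obtain

$$\mathcal E_{j+1}-\mathcal E_j\le\Big(\tau^2+\frac\theta2+\frac{\tau'}\theta-\frac12\Big)\|g\|^2+\Big(\tau^2-\frac{\tau'}{4\theta}\Big)\|\bar p\|^2.$$

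Because $\tau/2\le\tau'\le\tau\le\theta/4$, the first coefficient is at most $-1/8$ and the second is negative. □

**Theorem 3.1** *Suppose that Assumption 1.1 holds and that $\kappa\ge2$. Algorithm 2.1 satisfies (1.3)–(1.5) with $r_k=f_0$. It reaches $f_k-f^*\le\varepsilon$ within $C\sqrt\kappa\ln\kappa$ iterations, where $C$ depends only on $c$ and $\delta$. Up to that iteration it obeys the maximum rule for every $\bar M\ge C\sqrt\kappa\ln\kappa$.*

*Proof.* We first check (1.5) in Step 2, which occurs only for $j\ge1$. Put $E=f_0-f(y_j)$. Since $\mathcal E_0=f_0$, Lemma 3.1 and (3.1) give

$$\|p_j\|^2\le2\theta E,\qquad \|g(y_j)\|^2\le\|\hat g_{j-1}\|^2\le8E.$$

Both $x_k$ and $x_{k+1}$ lie within $2\|p_j\|$ of $y_j$, and $\|s_k\|\le\|p_j\|$. Hence

$$f_{k+1}-\delta g_k^Ts_k\le f(y_j)+3\|p_j\|\|g(y_j)\|+4\|p_j\|^2\le f(y_j)+(12\sqrt\theta+8\theta)E\le f_0.$$

In Step 3, (1.5) follows from (3.1) and from $f_k\le f_0$, which holds by induction. In particular $F_k=f_0$ for $k\le\bar M$.

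For the rate we use the notation of the preceding proof. As $w_j=(1-\tau)y_j+\tau z_j$, convexity and (3.1) give

$$f(y_{j+1})-f^*\le(1-\tau)(f(y_j)-f^*)+\tau g^T(z_j-x^*)+g^Te-\tfrac12\|g\|^2.$$

Define

$$P_j=\frac{\theta(1-\tau_j)}{\tau_j^2}(f(y_j)-f^*)+\frac12\|z_j-x^*\|^2.$$

We multiply the last inequality by $\theta/\tau^2$, expand $\|z_{j+1}-x^*\|^2$, and use $(1-\tau')/\tau'^2\le1/\tau^2$ and (2.1). This gives

$$P_{j+1}-P_j\le\frac\theta{\tau^2}\Big(g^Te-\frac14\|g\|^2\Big)\le\theta\tau_j^2\|p_j\|^2\le\theta^2\tau_j^2D^2,$$

where we used $f_0-f^*\le D^2/2$. Since $P_0\le1600.5D^2$ and $\sum\tau_j^2<1$, we have $P_j\le1601D^2$. Thus $O(\sqrt\kappa)$ stages suffice, and Lemma 2.1 bounds the length of each. □

## 4. A Worst-Case Test Problem

The notation of Sections 2 and 3 is no longer used. Choose an integer $q\ge16$ divisible by 8, an integer $N\ge10q$, and numbers $H\ge1$ and $G$ with $2H\le G\le Hq^{3/2}/24$. Set

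$$\phi=\frac1{2\sqrt N},\qquad T=\frac{2H}\phi,\qquad \ell=qT,\qquad R=\frac{NT}2,$$

$$h=\frac H{4\sqrt q},\qquad A=\frac G{12}\sqrt{\frac qN},\qquad W_0=8H^2q+4G^2.$$

These definitions imply

$$\ell\le R/5,\qquad A\ell\ge8G^2. \tag{4.1}$$

For $x=(t,\xi)\in\mathbf R\times\mathbf R^N$ and $1\le i\le N$, let

$$v_i(x)=\phi(t-iT)-\xi_i,\qquad u_i(x)=2\phi(t-iT-\ell)-\xi_i,\qquad u_{N+i}(x)=-\xi_i.$$

With $u=(u_1,\dots,u_{2N})$, define

$$V(x)=\max\Big\{H\max_iv_i(x),\ G\|u(x)_+\|\Big\},\qquad W(x)=\min_{x'}\Big\{V(x')+\frac12\|x-x'\|^2\Big\}.$$

The test problem is

$$f(x)=W(x)-t+\tfrac12(t-2R)_+^2,\qquad x_0=0. \tag{4.2}$$

To decrease $f$, a method must increase $t$, and it meets a new wall $v_i$ at every distance $T$. Such walls are discovered one per iteration. Running ahead of them makes the gradient large and nearly orthogonal to the $t$-axis. The term $G\|u_+\|$ limits jumps far ahead. It also makes the high level sets of $W$ round, so that short steps cannot climb them. Smoothed maxima of shifted coordinates are classical in lower bounds [9, 16]. The second term is what allows us to treat the maximum rule.

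The linear part of $u$ has norm at most $\sqrt3$, so $V$ is nonnegative, convex and $2G$-Lipschitz. We use the standard properties of its Moreau envelope $W$. It is convex with a 1-Lipschitz gradient, the minimum is attained at $\bar x=(\bar t,\bar\xi)=x-\nabla W(x)$, and $\nabla W(x)\in\partial V(\bar x)$. Moreover,

$$0\le W(x)\le V(x),\qquad V(x)-2G^2\le W(x)\le V(\bar x)+2G^2. \tag{4.3}$$

We call an index $i$ *active* at a point if $Hv_i=V$ there.

**Lemma 4.1** *If $i$ is active at $x$, then $0\le t-iT\le2\ell$ and $V(x)\le4H^2q$.*

*Proof.* We have $v_i\ge0$ and, since $G\ge2H$, also $v_i\ge2u_i$ and $v_i\ge2u_{N+i}$. With $\rho=t-iT$, the last two inequalities read $v_i\le2\phi(2\ell-\rho)$ and $v_i\le2\phi\rho$. Hence $0\le\rho\le2\ell$ and $v_i\le2\phi\ell=4Hq$. □

The subdifferential formula for a maximum gives

$$\partial_tW(x)=\phi\sum_{i=1}^N(H\pi_i+2G\zeta_i),\qquad -\partial_{\xi_i}W(x)=H\pi_i+G(\zeta_i+\zeta_{N+i}). \tag{4.4}$$

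Here $\pi\ge0$ is supported on the indices active at $\bar x$, and $\zeta\ge0$ vanishes where $u(\bar x)$ is negative. Further, $\sum\pi_i+\|\zeta\|\le1$, with equality if $V(\bar x)>0$.

**Lemma 4.2** *The following hold on the half-space $t\le2R$.*

(a) $\|g(x)\|\ge1/2$.

(b) *If $\|g(x)\|<h$, then $W(x)\le h^2$, and $v_i(x)\le2h$ and $u_i(x)\le2h$ for all $i\le N$.*

(c) *If $-g(x)^Ts\ge c\|g(x)\|\|s\|$ and $f(x+s)>f(x)$, then $W(x)\le W_0+8\|g(x)\|\|s\|/c$.*

*Proof.* (a) By (4.4) and the Cauchy–Schwarz inequality, $0\le\partial_tW\le\|\nabla_\xi W\|$. Thus $\|g\|^2\ge(\partial_tW-1)^2+(\partial_tW)^2\ge1/2$.

(b) By Lemma 4.1, at most $3q$ indices are active. If $V(\bar x)>0$, then (4.4) gives

$$\|\nabla_\xi W(x)\|\ge\max\Big\{\frac{H\sum\pi_i}{\sqrt{3q}},\ G\|\zeta\|\Big\}\ge\frac H{2\sqrt{3q}}\ge h.$$

Hence $V(\bar x)=0$, so that $v_i(\bar x)\le0$ and $u_i(\bar x)\le0$. The assertions follow from $0\le t-\bar t\le\|\xi-\bar\xi\|<h$ and $2\phi\le1$.

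(c) We may assume $W(x)>W_0$. By (4.3), $V(\bar x)>8H^2q$ and $V(\bar x)\ge W(x)/2$. No index is active at $\bar x$. Therefore $\nabla W(x)$ is the gradient of $G\|u_+\|$ at $\bar x$, and $\|g(x)\|\ge G$.

Suppose that $\|s\|\le cV(\bar x)/(4G)$. Then $V(\bar x+s)\ge V(\bar x)/2>4H^2q$, so $V=G\|u_+\|$ at $\bar x+s$ as well. For vectors $a,b$ with $a_+\ne0$,

$$\|(a+b)_+\|\le\|a_++b\|\le\|a_+\|+\frac{a_+^Tb}{\|a_+\|}+\frac{\|b\|^2}{2\|a_+\|}.$$

The definition of $W$ gives $W(x+s)-W(x)\le V(\bar x+s)-V(\bar x)$. Consequently

$$f(x+s)-f(x)\le g(x)^Ts+\frac{3G^2\|s\|^2}{2V(\bar x)}\le-cG\|s\|+\frac38cG\|s\|\le0,$$

contrary to the hypothesis. Thus $\|g(x)\|\|s\|>cV(\bar x)/4\ge cW(x)/8$. □

The next lemma describes how new coordinates enter the gradients.

**Lemma 4.3** *Let $U\ge\ell$, suppose that $\xi_i=0$ whenever $iT>U-\ell$, and put $U'=\max\{U,t\}$. If $iT>U'-\ell$ and $\partial_{\xi_i}W(x)\ne0$, then*

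$$iT\le U'-\ell+T,\qquad W(x)\le W_0,\qquad t\ge U-\ell.$$

*Proof.* Consider any $j\le N$ with $jT>U'-\ell$. By (4.4), $\bar t\le t$ and $\bar\xi_j\ge0$. Hence $u_j(\bar x)<0$ and $\zeta_j=0$. Also $\zeta_{N+j}=0$, since otherwise $u_{N+j}(\bar x)=-\bar\xi_j<0$. Thus $\bar\xi_j=H\pi_j\le H$.

It follows that the given index $i$ is active at $\bar x$. Lemma 4.1 and (4.3) yield the last two assertions. If $(i-1)T>U'-\ell$, then $v_{i-1}(\bar x)\ge v_i(\bar x)+\phi T-H>v_i(\bar x)$, which is impossible. □

Now apply Algorithm 1.1 to (4.2), and write $x_k=(t_k,\xi^k)$. Note that $f_0=0$ and $g_0=(-1,0)$. Let $K$ be the first index with $t_K\ge R$, and let $K=\infty$ if there is none.

**Lemma 4.4** *If $25NT\le\kappa$, then a rescaling of (4.2) satisfies Assumption 1.1 and has $f_k-f^*>\varepsilon$ for all $k<K$.*

*Proof.* The gradient of $f$ is 2-Lipschitz. At $t=2R+1$, $\xi_i=2\phi t$, we have $V=0$. This point is a minimizer of norm at most $5R$, and $f^*=-2R-1/2$. Thus $f-f^*>R$ whenever $t<R$. The function $\frac{LD^2}{50R^2}f(5Rx/D)$ satisfies Assumption 1.1, and the corresponding gap exceeds $LD^2/(50R)\ge\varepsilon$. Conditions (1.3)–(1.7) and nonnegative memory are invariant under this scaling. □

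It remains to bound $K$ from below, so we assume that $K$ is finite. We shorten the step $s_{K-1}$ so that $t_K=R$. Condition (1.5) is preserved, because $f$ is convex and $r_{K-1}\ge f_{K-1}$. We then continue with $s_k=0$ for $k\ge K$. For this modified sequence, $t_k\le R$ and

$$\sigma\|g_k\|\|s_k\|\le r_k-f_{k+1}. \tag{4.5}$$

We measure its progress by a *front* $U_k$. Set $U_0=\ell$ and

$$U_{k+1}=\max\{U_k,t_{k+1}\}+T\chi_{k+1},$$

where $\chi_{k+1}=1$ if both $W(x_{k+1})\le W_0$ and $t_{k+1}\ge U_k-\ell$, and $\chi_{k+1}=0$ otherwise. The lag, the jump beyond the front, and a potential are defined by

$$\lambda_k=U_k-t_k\ge0,\qquad a_k=(t_{k+1}-U_k)_+,\qquad \Psi_k=U_k+\min\{\lambda_k,\ell/4\}.$$

Thus $a_k\le\|s_k\|$, $\Psi_0=5\ell/4\le R/4$ and $\Psi_K\ge R$.

**Lemma 4.5** *Let $k\le N/2$.*

(a) *If $\lambda_k\le\ell/2$, then $\|g_k\|\ge h$.*

(b) *If $a_k\ge\ell/4$, then $W(x_{k+1})\ge Aa_k$.*

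(c) *We have $\lambda_{k+1}\le\lambda_k+\|s_k\|+T$ and*

$$\Psi_{k+1}-\Psi_k\le2T\chi_{k+1}+\begin{cases}\|s_k\|&\text{if }\lambda_k<\ell/4,\\(a_k-\ell/4)_+&\text{otherwise.}\end{cases}$$

*Proof.* By (1.3), Lemma 4.3 and induction, the $\xi_i$-components of $g_k$, $x_k$ and $x_{k+1}$ vanish for $iT>U_k-\ell$. Also $\ell\le U_k\le R+kT\le NT$, so the indices used below lie in $\{1,\dots,N\}$.

(a) The smallest $i$ with $iT>U_k-\ell$ has $v_i(x_k)\ge\phi(\ell/2-T)\ge2H>2h$. We apply Lemma 4.2(b).

(b) There are $q/8$ indices with $U_k-\ell<iT\le U_k-7\ell/8$. Each has $u_i(x_{k+1})\ge2\phi(a_k-\ell/8)\ge\phi a_k$. Hence $V(x_{k+1})\ge G\phi a_k\sqrt{q/8}\ge2Aa_k$. The claim follows from (4.1) and (4.3).

(c) By definition,

$$U_{k+1}=U_k+a_k+T\chi_{k+1},\qquad \lambda_{k+1}=(U_k-t_{k+1})_++T\chi_{k+1}.$$

This gives the bound on $\lambda_{k+1}$, and also

$$\Psi_{k+1}\le U_k+|t_{k+1}-U_k|+2T\chi_{k+1}.$$

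If $\lambda_k<\ell/4$, we use $|t_{k+1}-U_k|\le\lambda_k+\|s_k\|$. If $\lambda_k\ge\ell/4$ and $a_k>0$, we use $|t_{k+1}-U_k|=a_k$. In the remaining case, $\Psi_{k+1}\le U_{k+1}+\ell/4=\Psi_k+T\chi_{k+1}$. □

## 5. Lower Bounds

We begin with the maximum rule. The sequence $\{F_k\}$ is non-increasing, because $f_{k+1}\le F_k$. Put

$$\omega=\bar M+1,\qquad \Delta_k=F_k-F_{k+\omega},\qquad Q=\frac{12}{\sigma^2}\Big(\frac3\sigma\Big)^\nu.$$

Here $\nu=\bar M$ in general, and $\nu=2$ when we treat sequences with nonnegative memory. In the latter case we require

$$\sigma h\ge\omega,\qquad T\le W_0. \tag{5.1}$$

The following lemma bounds the cost of climbing. A visit to a point far below the reference value forces that value down within one window.

**Lemma 5.1** *Let $0<\underline g\le G$, and suppose that $\|g_j\|\ge\underline g$ for $k<j<k+\omega$. Then*

$$F_k-f_{k+1}\le\Delta_k\qquad\text{or}\qquad F_k+t_{k+1}\le Q\Big(W_0+\frac{G\Delta_k}{\underline g}\Big).$$

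*Proof.* For $j\ge k$ put $E_j=F_k-f_j\ge0$ and $b_j=F_k+t_j=E_j+W(x_j)$. By (4.5),

$$\sigma\|g_j\|\|s_j\|\le E_{j+1}\le b_{j+1}. \tag{5.2}$$

Choose $l\in\{k+1,\dots,k+\omega\}$ with $f_l=F_{k+\omega}$, so that $E_l=\Delta_k$. If $f_{k+1}\ge f_l$, the first alternative holds.

Otherwise, let $j$ be the last index in $\{k+1,\dots,l-1\}$ with $f_{j+1}>f_j$. Then $E_{j+1}\le\Delta_k$, and hence $\|g_j\|\|s_j\|\le\Delta_k/\sigma$. Since $f$ is $3G$-Lipschitz on $t\le2R$, we have $E_j\le\Delta_k+3G\Delta_k/(\sigma\underline g)$. Lemma 4.2(c) gives $W(x_j)\le W_0+8\Delta_k/\sigma^2$. Therefore

$$b_j\le W_0+\frac{12G\Delta_k}{\sigma^2\underline g}. \tag{5.3}$$

By (5.2) and Lemma 4.2(a), every $i\ge k$ satisfies

$$b_i\le b_{i+1}+\|s_i\|\le\Big(1+\frac1{\sigma\|g_i\|}\Big)b_{i+1}\le\frac3\sigma b_{i+1}. \tag{5.4}$$

Thus $b_{k+1}\le(3/\sigma)^{\bar M}b_j$, which proves the general case.

Suppose now that the memory is nonnegative. By (4.4), the coordinates of $\xi$ are nonnegative and nondecreasing along the sequence. Let $i$ be the first index in $\{k+1,\dots,j-1\}$ with $\|g_i\|<h$, and let $i=j$ if there is none. Then (5.1) and (5.4) give $b_{k+1}\le(1+1/\omega)^\omega b_i\le3b_i$.

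If $i<j$, we show by induction that

$$b_{i'}\ge\frac\sigma3(b_i-T)\qquad(i'\ge i).$$

This is clear for $i'=i$. If $t_{i'}>t_i-T$, the bound for $i'+1$ follows from (5.4). If $t_{i'}\le t_i-T$, then Lemma 4.2(b) at $x_i$, the monotonicity of $\xi$ and $\phi T>2h$ show that $V(x_{i'})=0$. In this case $g_{i'}=(-1,0)$, and (1.4) gives $b_{i'+1}\ge b_{i'}$. The induction is complete.

Whether or not $i<j$, we obtain $b_{k+1}\le3T+9b_j/\sigma$. Together with (5.1) and (5.3), this proves the second alternative with $\nu=2$. □

When $\kappa$ is small compared with the window, we use the classical bound [18, Theorem 2.1.7]. For every $k\ge1$, there is a convex quadratic satisfying Assumption 1.1 on which all sequences obeying (1.3) have

$$\min_{j\le k}f_j-f^*\ge\frac{3LD^2}{32(k+1)^2}.$$

For $\kappa\ge100$, this gives a lower bound of $\sqrt\kappa/5$ iterations.

**Theorem 5.1** *There is a constant $C_1>0$, depending only on $c$ and $\delta$, with the following properties. Let $\bar M\ge0$ be an integer and let $\kappa=LD^2/\varepsilon\ge100$.*

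(i) *There is a problem satisfying Assumption 1.1, in some finite dimension, on which every sequence of Algorithm 1.1 with the maximum rule has $f_k-f^*>\varepsilon$ for all*

$$k<C_1\Big(\frac\sigma3\Big)^{3\bar M}\frac{\kappa^{6/11}}{(\bar M+1)^2}.$$

(ii) *For sequences with nonnegative memory, the same holds without the factor $(\sigma/3)^{3\bar M}$.*

*Proof.* Put $\Lambda=256Q\omega/\sigma$. Both parts follow from a lower bound of order $\kappa^{6/11}/(Q\Lambda^2)$. If $\kappa<\Lambda^{22}$, this quantity is at most $\sqrt\kappa$, and the classical bound suffices. We therefore assume $\kappa\ge\Lambda^{22}$.

*Choice of parameters.* Let $q$ be the largest multiple of 8 not exceeding $(\kappa\Lambda^2)^{2/11}$. Then $q\ge\Lambda^4$. Set

$$H=\Lambda q,\qquad G=2H,\qquad N=\Big\lfloor\frac{q^3}{(30\Lambda)^2}\Big\rfloor,\qquad S=\Lambda^2\ell=\Lambda HT.$$

We have $q^{3/2}/(40\Lambda)\le\sqrt N\le q^{3/2}/(30\Lambda)$, $h=\Lambda\sqrt q/4$ and $W_0\le9H^2q$. The requirements of Section 4 and (5.1) hold, as do $\omega\le N/4$ and

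$$25NT=100HN^{3/2}\le q^{11/2}/\Lambda^2\le\kappa.$$

Substitution also gives

$$A\ge5\Lambda^2,\qquad \frac{2QG}{\sigma h^2}=\frac1{4\omega},\qquad \frac{QW_0}{\sigma h}\le\frac{360Q\Lambda T}\sigma. \tag{5.5}$$

From $W_0/S\le90/\sqrt q$, $S/h=4\Lambda\ell/\sqrt q$ and $q\ge\Lambda^4$, we get

$$\ell+2QW_0\le\frac S4,\qquad \omega\Big(\frac{2S}{\sigma h}+2T\Big)\le\frac\ell4. \tag{5.6}$$

We shall prove that

$$K\ge\frac{\sigma N}{1448Q\Lambda}. \tag{5.7}$$

We may assume $K\le N/4$, so that Lemma 4.5 applies up to the index $K+\omega$. Define the *slack* $S_k=F_k+U_k$, and note that $S_0=\ell$.

*Consequences of bounded slack.* Let $k_2\le K+\omega$ be such that $S_k\le S$ for all $k<k_2$. For such $k$,

$$W(x_{k+1})=f_{k+1}+t_{k+1}\le F_k+t_{k+1}\le S+a_k.$$

If $a_k\ge\ell/4$, Lemma 4.5(b) would give $(A-1)\ell/4\le S$, contrary to (5.5). Hence $a_k<\ell/4$, and Lemma 4.5(c) becomes

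$$\Psi_{k+1}-\Psi_k\le2T\chi_{k+1}+\|s_k\|\,\mathbf 1_{\{\lambda_k<\ell/4\}}. \tag{5.8}$$

Moreover, $\sigma\|g_k\|\|s_k\|\le F_k+t_{k+1}\le2S$. So $\|s_k\|\le2S/(\sigma h)$ whenever $\lambda_k\le\ell/2$. By (5.6), any $\omega$ of the increments (5.8) sum to at most $\ell/4$. Repeated use of Lemma 4.5(a),(c) and (5.6) also shows that

$$\lambda_k<\ell/4,\ \ k+\omega\le k_2\quad\Longrightarrow\quad\lambda_j\le\ell/2,\ \ \|g_j\|\ge h\quad(k\le j\le k+\omega). \tag{5.9}$$

*The slack remains bounded.* Suppose that $k_2\le K+\omega$ is the first index with $S_{k_2}>S$. Let $k_1<k_2$ be the last index with $S_{k_1}\le S/2$. Consider $k$ with $k_1<k\le k_2-\omega$.

If $\lambda_k<\ell/4$ or $\chi_{k+1}=1$, then $t_{k+1}\ge U_k-\ell$. Thus (5.6) gives

$$F_k+t_{k+1}\ge S/2-\ell\ge S/4+2QW_0. \tag{5.10}$$

The term $QW_0$ in Lemma 5.1 can therefore be absorbed into the left-hand side. Since $F_k-f_{k+1}\le F_k+t_{k+1}$, both alternatives of that lemma imply

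$$F_k-f_{k+1}\le2QG\Delta_k/\underline g. \tag{5.11}$$

If $\lambda_k<\ell/4$, we may take $\underline g=h$ by (5.9). Then (4.5), (5.5) and (5.11) give $\|s_k\|\le\Delta_k/(4\omega)$.

If $\chi_{k+1}=1$, then $W(x_{k+1})\le W_0$, so (5.10) gives $F_k-f_{k+1}\ge S/4$. Taking $\underline g=1/2$ in (5.11), we obtain $\Delta_k\ge\Lambda T/(32Q)\ge8\omega T$.

Hence the right-hand side of (5.8) is at most $\Delta_k/(2\omega)$ for all $k$ under consideration. The sum of these $\Delta_k$ is at most $\omega(F_{k_1}-F_{k_2})$. At most $\omega$ other indices lie in $\{k_1,\dots,k_2-1\}$, and they contribute at most $\ell/4$. Since $0\le\Psi_k-U_k\le\ell/4$, we conclude that

$$U_{k_2}-U_{k_1}\le\tfrac12(F_{k_1}-F_{k_2})+\tfrac12\ell.$$

It follows that $S_{k_2}\le S_{k_1}+\ell/2<S$, a contradiction. Consequently (5.8) and (5.9) hold with $k_2=K+\omega$.

*Counting the iterations.* Let $k<K$ and $\lambda_k<\ell/4$. Lemma 5.1 with $\underline g=h$, together with (4.5) and (5.5), gives

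$$\|s_k\|\le\frac Q{\sigma h}\Big(W_0+\frac{G\Delta_k}h\Big)\le\frac{360Q\Lambda T}\sigma+\frac{\Delta_k}{8\omega}.$$

As $-R\le F_k\le0$, we have $\sum_k\Delta_k\le\omega R$. Summation of (5.8) yields

$$R\le\Psi_K\le\frac R4+\frac{362Q\Lambda T}\sigma K+\frac R8.$$

With $R=NT/2$, this proves (5.7). Finally, $N\ge q^3/(40\Lambda)^2$ and $q^3\ge\kappa^{6/11}\Lambda/8$. Thus $K$ is at least of order $\kappa^{6/11}/(Q\Lambda^2)$, and Lemma 4.4 completes the proof. □

For summable rules the required decreases do add up. The same family of test problems then gives a larger exponent.

**Theorem 5.2** *There is a constant $C_2>0$, depending only on $c$ and $\delta$, with the following property. For all $\bar M\ge0$ and $\kappa\ge100$, there is a problem satisfying Assumption 1.1 on which every sequence of Algorithm 1.1 obeying (1.7) has $f_k-f^*>\varepsilon$ for all*

$$k<C_2\Big(\frac\kappa{\bar M+1}\Big)^{5/8}.$$

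*Proof.* Put $\omega=\bar M+1$ and $h=2600\omega/\sigma$. Let $q$ be the largest multiple of 8 with $400hq^8\le\kappa$. If $q<16$, then $\kappa/\omega$ is bounded in terms of $\sigma$, and the classical bound suffices. Otherwise take

$$N=q^5,\qquad H=4h\sqrt q,\qquad G=Hq^{3/2}/24.$$

Then $A=h/72$ and $25NT=400hq^8\le\kappa$. We show that $K\ge N/16$, and may assume $K\le N/2$.

By (1.7), (4.5) and $f_0-f^*\le3R$,

$$\sum_{k<K}\|g_k\|\|s_k\|\le\frac{3\omega R}\sigma,\qquad \sum_{k<K}(r_k-f_k+\|s_k\|)\le\frac{9\omega R}\sigma,$$

where the second estimate also uses $\|g_k\|\ge1/2$.

Consider the last term in Lemma 4.5(c). The steps with $\|g_k\|\ge h$ contribute at most $3\omega R/(\sigma h)$ in total. A step with $\|g_k\|<h$ has $\lambda_k>\ell/2$, and contributes only if $a_k>\ell/4$. In that case Lemmas 4.2(b) and 4.5(b) give

$$Aa_k\le W(x_{k+1})\le h^2+r_k-f_k+\|s_k\|.$$

By (4.1), $h^2\le Aa_k/2$. These steps therefore contribute at most $18\omega R/(\sigma A)$ in total. Hence

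$$R\le\Psi_K\le\frac R4+2TK+\frac{1299\,\omega R}{\sigma h}\le\frac{3R}4+2TK.$$

This gives $K\ge N/16=q^5/16$, and Lemma 4.4 applies. □

Comparing these bounds with $\sqrt\kappa$, we obtain the following.

**Corollary 5.1** *Fix $c$ and $\delta$, and consider instances of Algorithm 1.1 on all problems satisfying Assumption 1.1, in all dimensions.*

(i) *Under the maximum rule with a fixed window, no method guarantees $\min_{j\le k}f_j-f^*=O(LD^2/k^p)$ with $p>11/6$.*

(ii) *Suppose that a method with $\bar M=\bar M(\kappa)$ guarantees accuracy $\varepsilon$ within $\kappa^{1/2+o(1)}$ iterations. Under the maximum rule, $\bar M=\Omega(\log\kappa)$. If in addition its memory is nonnegative, then $\bar M\ge\kappa^{1/44-o(1)}$. Under a summable rule, $\bar M\ge\kappa^{1/5-o(1)}$.*

## 6. Conclusion

We have shown that, for directions built from the gradients at the iterates, the angle condition and a nonmonotone Armijo test with a fixed window together cost a power of $1/\varepsilon$ on smooth convex functions. In particular, no choice of the coefficients or of the memory $m$ makes the method of [14] optimal unless its window grows polynomially with $1/\varepsilon$. With a long window and coefficients of either sign, the optimal complexity is recovered up to one logarithm, however narrow the fixed cone of admissible directions is.

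We do not know whether the exponents $6/11$ and $5/8$ are sharp. For general directions, the shortest window that permits $\kappa^{1/2+o(1)}$ iterations lies between the orders $\log\kappa$ and $\sqrt\kappa\log\kappa$, and we have not determined it. Our test problem is not uniformly convex, so the corresponding question in terms of the condition number is not settled here.
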